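\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[margin=1in]{geometry}
\usepackage{cite,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\def\E{\mathbb{E}}
\def\Id{\mathbb{I}}
\def\Tr{\operatorname{Tr}}
\def\Hyp{\mathrm{Hyp}}
\def\F{\mathcal{F}}
\def\D{\mathcal{D}}
\def\B{\mathcal{B}}

\begin{document}

\title{The Largest Possible Advantage of Entangled Learning Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learner that receives quantum data may measure its samples jointly or one at a time. We determine, up to logarithmic factors, how far apart the two sample complexities can be in terms of the size of the problem. If a class of $M$ measurements can be agnostically PAC learned from $n$ samples by an entangled rule, then an adaptive single-copy rule learns it to comparable accuracy from $\tilde O(M^{1-1/n})$ samples. This holds in every dimension and with no joint measurability assumption. The same number of single-copy measurements suffices to estimate the acceptance probability of \emph{any} $n$-copy test on \emph{any} family of $M$ states, for $n\le\log_2M$. The exponent is optimal for every $n$: we construct $M$ states that can be identified from $n$ copies but need $\tilde\Omega(M^{1-1/n})$ copies under every separable measurement. The corresponding hypothesis class is learnable over all distributions from $O(n)$ samples. For rules that measure $k$ samples at a time, the exponent is $1-\Theta(k/n)$.
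\end{abstract}

\section{Introduction}

In quantum measurement class PAC learning~\cite{HPS}, a learner receives registers in unknown states, each with a classical label. It must choose from a known class a measurement that predicts the label of a new register nearly as well as possible. An \emph{entangled} rule may measure the whole training set jointly. A \emph{single-copy} rule measures one sample at a time and needs no quantum memory.

Das and Magner~\cite{DM} asked how much the second kind of rule can lose. They gave a scenario in dimension $d$ with sample complexities $O(d^4)$ and $\Omega(d^5)$, and they bounded the gap in terms of the joint measurability covering number. That number can be as large as the class itself, so the basic question remains:
\begin{quote}
If a class of $M$ hypotheses can be learned from $n$ samples by an entangled rule, how many samples can a single-copy rule need?
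\end{quote}
Testing the hypotheses one by one takes $\tilde O(M)$ samples at constant accuracy. To our knowledge, no better bound in terms of $M$ and $n$ was known, even for $n=2$.

We show that $\tilde O(M^{1-1/n})$ samples always suffice and that this exponent is optimal. Thus an entangled rule with a constant number of samples can do the work of $M^{0.99}$ single-copy measurements, but never that of $\Omega(M)$. The same exponent governs every decision problem about a family of $M$ quantum states.

\subsection{Prior work}

\paragraph{Work on measurement class learning}
The framework is due to Heidari, Padakandla and Szpankowski~\cite{HPS}. Upper bounds for single-copy rules, based on joint measurability or on shadow norms, appear in~\cite{HPS,PM,MP,HS}. With entangled rules, $\mathrm{polylog}(M)$ samples always suffice at constant accuracy, by threshold search~\cite{BO} or by dimension-free shadow tomography~\cite{JHL,GPSTW}. The comparison of the two kinds of rules in this framework was begun in~\cite{DM}.

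\paragraph{Separations in other statistical frameworks}
Single-copy shadow tomography of $M$ observables can require $\tilde\Omega(M)$ copies~\cite{CCHL}, but there the known entangled upper bounds grow with $M$. Purity testing takes a constant number of copies with entanglement and exponentially many in the number of qubits without it~\cite{ACQ,CCHL}. Its hard instances range over a continuum of states. Hierarchies in the number of jointly measured copies are given in~\cite{NTGK}. In the other direction, single-copy measurements are known to be efficient for discriminating low-rank states~\cite{Sen} and for learning from quantum examples of Boolean functions~\cite{AHS}. Our upper bounds assume nothing about the states.

\paragraph{Optimal separations in query complexity}
The form of our question comes from Aaronson and Ambainis~\cite{AA}. A quantum algorithm that makes a constant number $t$ of queries to $N$ bits can be simulated with $O(N^{1-1/(2t)})$ classical queries~\cite{AA,BGGS}, and this is essentially optimal~\cite{BS,SSW}. Our theorems are the counterpart for entangled measurements. The proofs are different.

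\paragraph{Sources of our tools}
The passage from average case to worst case by minimax follows~\cite{HW}. Pretty good measurements (PGMs) adapted to a prior were combined with minimax for shadow tomography in~\cite{JHL,GPSTW}. Bounding a trace norm by PGM statistics goes back to~\cite{KT}. We also use the smoothing lemma of~\cite{DR}, the integral PGM of~\cite{BT}, a one-sided likelihood ratio argument in the style of~\cite{CCHL}, and strong asymptotic freeness~\cite{CM}.

\subsection{Our contributions}

\begin{enumerate}
\item We convert any $n$-sample entangled learning rule for $M$ hypotheses into a single-copy rule with $\tilde O(M^{1-1/n})$ samples. We give corresponding bounds for rules that measure $k$ samples at a time (Theorem~\ref{thm:learn}).
\item We obtain the same exponent for simulating an arbitrary $n$-copy test (Theorem~\ref{thm:test}). The key is a dimension-free inequality that bounds the power of all $n$-copy tests by the information that the PGM extracts from one copy (Proposition~\ref{prop:pgm}).
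\item We prove a matching lower bound. It holds for all separable measurements, and hence for LOCC with any number of rounds (Theorem~\ref{thm:lower}).
\end{enumerate}

The theorems are proved in Sections~\ref{sec:learn}--\ref{sec:lower}. Four short auxiliary lemmas are proved in the appendix.

\section{Main results}

\subsection{Preliminaries}

\subsubsection{Notation and types of rules}
Hilbert spaces are finite-dimensional, and no bound depends on the dimension. Logarithms are natural and $M\ge2$. The symbols $\tilde O$ and $\tilde\Omega$ hide powers of $\log M$, and $O_n$ hides a factor that depends only on $n$. An \emph{effect} is an operator $G$ with $0\le G\le\Id$. The positive part of a Hermitian operator $A$ is $A_+$.

\begin{definition}[Types of rules]
A \emph{$k$-copy rule} proceeds in rounds. In each round it measures $k$ fresh samples and discards them. The POVM may depend on earlier outcomes and on private randomness. A \emph{single-copy rule} is a $1$-copy rule.

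A rule is \emph{$k$-separable} if its samples are split in advance into groups of size at most $k$, and each effect of its overall POVM is a sum of tensor products of positive operators on the groups.
\end{definition}

Every $k$-copy rule is $k$-separable, and so is every LOCC protocol among the groups. Our upper bounds are for $k$-copy rules, and our lower bound is for $k$-separable rules.

\subsubsection{Learning scenarios and cells}
A distribution of labeled examples is described by the state $\omega=\sum_{y\in\{0,1\}}p_y\rho_y\otimes|y\rangle\langle y|$ of one sample. A hypothesis is a two-outcome POVM $h=(h^{(0)},h^{(1)})$. Its risk
\[
R_\omega(h)=1-\sum_yp_y\Tr(\rho_yh^{(y)})
\]
is affine in $\omega$. As in~\cite{DM}, a \emph{learning scenario} $(\Hyp,\F)$ consists of a hypothesis class and a family of admissible states $\omega$. We call $h$ \emph{$\epsilon$-good} for $\omega$ if its excess risk $R_\omega(h)-\inf_{g\in\Hyp}R_\omega(g)$ is at most $\epsilon$. A rule with $m$ samples is \emph{$(\epsilon,\delta)$-PAC} if, given $\omega^{\otimes m}$ for any $\omega\in\F$, it outputs an $\epsilon$-good member of $\Hyp$ with probability at least $1-\delta$.

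We measure the size of a scenario as follows.

\begin{definition}[Cells]
An \emph{$\epsilon$-cover by $M$ cells} is a decomposition $\F=C_1\cup\dots\cup C_M$ into convex sets, together with hypotheses $h_1,\dots,h_M\in\Hyp$ such that $h_x$ is $\epsilon$-good for every $\omega\in C_x$.
\end{definition}

\begin{example}[Agnostic learning]
Let $\F$ be convex, as it is when it consists of all distributions on a domain of states and labels. Let $h_1,\dots,h_M$ list $\Hyp$, or an $\epsilon$-net of $\Hyp$ in operator norm. Let $C_x$ be the set of $\omega\in\F$ for which $h_x$ has the least risk in the list. These sets form an $\epsilon$-cover.
\end{example}

\begin{example}[Finite families]
If $|\F|=M$, the singletons form an $\epsilon$-cover. This case includes state discrimination.
\end{example}

\subsection{Main result: Single-copy simulation of entangled learning rules}

\begin{theorem}[Simulation of learning rules]
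\label{thm:learn}
Let $0<\epsilon<1$. Suppose that a scenario has an $\epsilon$-cover by $M$ cells and that some rule is $(\epsilon,1/3)$-PAC with $n\ge1$ samples. Then there are $(4\epsilon,1/3)$-PAC rules of the following kinds.
\begin{enumerate}
\item[(a)] A single-copy rule with $O\big(M^{1-1/n}\log^2M/\epsilon^2\big)$ samples.
\item[(b)] For every $k\le n$, a $k$-copy rule with $O_n\big(M^{1-k/(n+k)}\log^2M/\epsilon^2\big)$ samples.
\item[(c)] If the cells are singletons and $2k\le n+1$, a $k$-copy rule with $O_n\big(M^{1-k/n}\log^2M/\epsilon^2\big)$ samples.
\end{enumerate}
\end{theorem}

These rules are adaptive, while those studied in~\cite{DM} are not. The theorem fails without adaptivity.

\begin{example}[Adaptivity is necessary]
Let $\gamma_1,\dots,\gamma_N$ be anticommuting Hermitian unitaries on $\mathbb C^d$, where $N\ge2$. For $x\in[N]$ and $s=\pm1$, take the state $\frac12|x\rangle\langle x|\oplus\frac1{2d}(\Id+s\gamma_x)$ with label $1$. Take also the hypothesis that predicts $1$ on the support of this state. Every wrong hypothesis has excess risk at least $1/2$. A constant number of samples suffices: first read $x$, then measure $\gamma_x$.

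Now fix a POVM on one sample, refined to rank one, and let $\phi_z$ be the $\mathbb C^d$-components of its vectors. Let $P_{x,s}$ be its outcome law. Since $\sum_x\langle\phi|\gamma_x|\phi\rangle^2\le\|\phi\|^4$,
\[
\sum_x\sum_z\Big(\sqrt{P_{x,+}(z)}-\sqrt{P_{x,-}(z)}\Big)^2\le\sum_{z:\,\phi_z\neq0}\ \sum_x\frac{\langle\phi_z|\gamma_x|\phi_z\rangle^2}{d\|\phi_z\|^2}\le1 .
\]
Squared Hellinger distance is subadditive over products. Averaging over $x$ therefore shows that a non-adaptive single-copy rule needs $\Omega(N)$ samples to find $s$.
\end{example}

\subsection{Main result: Single-copy simulation of arbitrary entangled tests}

A learner can check a guessed hypothesis on fresh samples. The next theorem gives the same exponent for tasks in which nothing can be checked.

\begin{theorem}[Simulation of tests]
\label{thm:test}
Let $0<\epsilon<1$, let $G$ be an effect on $n$ copies of a system, and put $f(\omega)=\Tr(G\omega^{\otimes n})$. Let $C_1,\dots,C_M$ be convex sets of states, on each of which $f$ varies by at most $\epsilon$. Then there is a single-copy rule that uses
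\[
O\big(n^{12}\epsilon^{-6}\,M^{1-1/n}\log M\big)
\]
copies of any $\omega\in\bigcup_xC_x$ and estimates $f(\omega)$ to within $3\epsilon$ with probability at least $2/3$.
\end{theorem}

In particular, any property of a family of $M$ states that can be decided from two copies can be decided by $O(\sqrt M\log M)$ single-copy measurements.

\subsection{Main result: Optimality of the simulations}

\begin{theorem}[Matching separation]
\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $1\le n\le\log_2M$. There are projective hypotheses $\Hyp=\{h_1,\dots,h_M\}$ and labeled states $\omega_1,\dots,\omega_M$ such that $h_x$ is the only $0.4$-good hypothesis for $\omega_x$, and:
\begin{enumerate}
\item[(i)] A measurement of $\omega_x^{\otimes n}$ returns $x$ with probability at least $0.9$, for every $x$.
\item[(ii)] Let $k\le n$. A $k$-separable rule that returns $x$, or only its parity, with probability at least $2/3$ for every $x$ uses at least
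\[
\frac{c\,M^{1-k/n}}{k\log(2n)}
\]
samples.
\item[(iii)] If $0<\epsilon<1$ and $M^{1/n}\ge(144/\epsilon)^2$, then $\Hyp$ is $(\epsilon,1/3)$-PAC learnable over \emph{all} distributions from $O\big(n\epsilon^{-2}+\epsilon^{-3}\log(2/\epsilon)\big)$ samples.
\end{enumerate}
\end{theorem}

\emph{Remark:} Take $\epsilon=0.1$. Parts (i) and (ii) show that the exponents in Theorem~\ref{thm:learn}(a), Theorem~\ref{thm:learn}(c) and Theorem~\ref{thm:test} are exact. Part (iii) shows that the separation needs no promise about the data. Among classes of size $M$ that are learnable over all distributions from $n$ samples, the largest single-copy sample complexity is therefore $M^{1-\Theta(1/n)}$, for every large fixed $n$ as $M\to\infty$.

\section{Conclusions and discussion}

We have found the largest advantage that entangled measurements can offer on a problem of size $M$: it is $n$ samples against $M^{1-1/n}$, up to logarithmic factors. No function of the entangled sample complexity alone bounds the single-copy one. Conversely, single-copy lower bounds now transfer to entangled rules. If a class needs $M/\mathrm{polylog}(M)$ single-copy samples at constant accuracy $4\epsilon$, then every rule needs $\Omega(\log M/\log\log M)$ samples at accuracy $\epsilon$.

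Our results concern sample complexity only, and we do not claim that the rules are computationally efficient. For $k>1$ we determined the exact exponent only in the setting of Theorem~\ref{thm:learn}(c). In general it lies between $1-k/n$ and $1-k/(n+k)$, and closing this gap is open.

\section{Proof of Theorem~\ref{thm:learn}}
\label{sec:learn}

We work against a prior. We show that for every posterior, the learner can either guess a good hypothesis with probability about $p$ or gain about $p$ nats of information about the cell. The cell has entropy at most $\log M$, so $O(\log M/p)$ steps suffice.

\subsection{Preliminaries}

A \emph{belief} is a finitely supported distribution $\nu$ of pairs $(X,\omega)$ with $\omega\in C_X$. For a belief we write
\[
\mu_x=\nu(X=x),\qquad\omega_x=\E[\omega\mid X=x],\qquad\sigma=\sum_x\mu_x\omega_x .
\]
We omit indices with $\mu_x=0$ and work on the support of $\sigma$. Convexity gives $\omega_x\in C_x$. Given $X=x$, one sample has state $\omega_x$. However, $k$ samples have state $\E[\omega^{\otimes k}\mid X=x]$, which can differ from $\omega_x^{\otimes k}$ unless the cell is a singleton.

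Relative entropy dominates squared Hellinger distance. Hence, for a measurement outcome $Z$ and any event $E$,
\begin{equation}
\label{eq:hell}
I(X;Z)\ge\sum_{x,z}\Big(\sqrt{P_{XZ}(x,z)}-\sqrt{P_X(x)P_Z(z)}\Big)^2\ge\Big(\sqrt{P_{XZ}(E)}-\sqrt{(P_X\times P_Z)(E)}\Big)^2 .
\end{equation}

For $\tau>0$ and Hermitian $A,A'$, define
\[
\langle A,A'\rangle_\tau=\Tr(\tau^{-1/2}A\tau^{-1/2}A'),\qquad\D_\tau(A)=\int_0^\infty(\tau+s)^{-1}A(\tau+s)^{-1}\,ds .
\]
The map $\D_\tau$ is the derivative of the logarithm at $\tau$. It is positive, it is symmetric for the trace pairing, and $\D_\tau(\tau)=\Id$.

The PGM of the ensemble $(\mu_x,\omega_x)$ has effects $\mu_y\sigma^{-1/2}\omega_y\sigma^{-1/2}$. The joint law of $X$ and its outcome is $\mu_x\mu_yK(x,y)$, where $K(x,y)=\langle\omega_x,\omega_y\rangle_\sigma$. Both marginals equal $\mu$. By (\ref{eq:hell}), its mutual information satisfies
\begin{equation}
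\label{eq:pgm}
I_{\rm PGM}\ge\sum_{x,y}\mu_x\mu_y\big(\sqrt{K(x,y)}-1\big)^2 .
\end{equation}

\paragraph{Auxiliary lemmas}

\begin{lemma}[Minimax]
\label{lem:minimax}
Let $e(\omega,a)$ be the error of an answer $a$ on the state $\omega$, and suppose that it is Lipschitz in $\omega$, uniformly in $a$. Suppose that for every belief some $k$-copy rule with $m$ samples has error at most $\epsilon'$ with probability at least $0.9$. Then for every $\zeta>0$, one such rule has error at most $\epsilon'+\zeta$ with probability at least $2/3$ on every $\omega\in\bigcup_xC_x$.
\end{lemma}

\begin{lemma}[Cauchy--Schwarz]
\label{lem:cs}
For $\tau>0$ and Hermitian $T,A$,
\[
(\Tr TA)^2\le\Tr(\tau T^2)\,\Tr\big(A\,\D_\tau(A)\big)\le\Tr(\tau T^2)\,\langle A,A\rangle_\tau .
\]
In particular, $\|A\|_1^2\le\Tr(\tau)\,\langle A,A\rangle_\tau$.
\end{lemma}

In the next two lemmas, $\omega$ and $\sigma>0$ are states, $L>0$, and $\beta=\Tr(\omega-L\sigma)_+$.

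\begin{lemma}[Smoothing~\cite{DR}]
\label{lem:smooth}
There is an operator $\tilde\omega$ with $0\le\tilde\omega\le L\sigma$, $\Tr\tilde\omega\le1$ and $\|\omega-\tilde\omega\|_1\le\sqrt{8\beta}$.
\end{lemma}

\begin{lemma}[A dominated test]
\label{lem:test}
There is an effect $T$ with $T\le L^{-1}\D_\sigma(\omega)$ and $\Tr T\omega\ge\beta/2$.
\end{lemma}

\subsection{From progress to learning}

For a belief and $g\in\Hyp$, let $A_g=\{x: g\text{ is $\epsilon$-good for }\omega_x\}$. We say that the belief \emph{admits progress $p$} if one of the following holds.
\begin{enumerate}
\item[(A)] Some $g$ has $\mu(A_g)\ge p$.
\item[(B)] Some measurement of at most $k$ samples has $I(X;Z)\ge p$.
\end{enumerate}
We will use the following sufficient condition:
\begin{equation}
\label{eq:suff}
\text{some measurement of at most $k$ samples outputs $g$ with }\Pr[X\in A_g]\ge4p .
\end{equation}
Indeed, if (A) fails, the event $\{X\in A_g\}$ has probability less than $p$ under the product of the marginals. Then (\ref{eq:hell}) gives (B).

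\begin{proposition}
\label{prop:progress}
Suppose that every belief admits progress $p\le1$, and let $T=\lceil60(1+\log M)/p\rceil$. Then some $k$-copy rule is $(4\epsilon,1/3)$-PAC with $O(kT\log T/\epsilon^2)$ samples.
\end{proposition}

\begin{proof}
We first show that under (A), the hypothesis $g$ is $3\epsilon$-good for $\omega$ with probability at least $p/3$. Let $x\in A_g$. For $\omega\in C_x$, the excess risk of $g$ is at most $R_\omega(g)-R_\omega(h_x)+\epsilon$. Given $X=x$, the mean of this bound is $R_{\omega_x}(g)-R_{\omega_x}(h_x)+\epsilon\le2\epsilon$. Excess risk is nonnegative, so Markov's inequality proves the claim.

Fix a prior belief. The learner builds a list of hypotheses in $T$ steps. Let $\B_t$ be the event that no hypothesis listed in the first $t$ steps is $3\epsilon$-good for $\omega$. Let $\nu_t$ be the law of $(X,\omega)$ conditioned on the outcomes so far and on $\B_t$. The learner can compute $\nu_t$ without knowing whether $\B_t$ holds. If $\nu_t$ satisfies (A), it lists $g$. Otherwise it performs the measurement in (B) on fresh samples. If the conditioning event is impossible, it does nothing.

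Let $H_t$ be the entropy of $X$ under $\nu_t$, and put $\Phi_t=\E[\mathbf 1_{\B_t}(1+H_t)]$. Condition on the outcomes so far and on $\B_t$. In a step of type (B), the event does not change and the expected entropy falls by at least $p$. In a step of type (A), the event $\B_{t+1}$ has conditional probability $b\le1-p/3$, and $bH_{t+1}\le H_t$ by concavity of entropy. Thus
\[
\Phi_t-\Phi_{t+1}\ge\tfrac p3\Pr[\B_t]\ge\tfrac p3\Pr[\B_T].
\]
Since $\Phi_0\le1+\log M$ and $\Phi_T\ge0$, we obtain $\Pr[\B_T]\le1/20$.

The learner then tests each listed hypothesis on $O(\log T/\epsilon^2)$ fresh samples and outputs the one with the least empirical risk. With probability at least $19/20$, all estimates are accurate to $\epsilon/4$. So the output is $3.5\epsilon$-good with probability at least $0.9$. Apply Lemma~\ref{lem:minimax} with $\zeta=\epsilon/2$.
\end{proof}

From now on we fix a belief and let $\{G_g\}$ be the POVM of the given $n$-sample rule. We merge hypotheses that have the same set $A_g$, so that $g$ ranges over a finite set. Since $\omega_x\in\F$,
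\begin{equation}
\label{eq:rule}
\sum_{g:\,x\in A_g}\Tr(G_g\,\omega_x^{\otimes n})\ge\frac23\qquad\text{for every }x.
\end{equation}

\subsection{Progress from one sample}

\begin{proposition}
\label{prop:one}
Some measurement of one sample outputs $g$ with $\Pr[X\in A_g]\ge M^{1/n-1}/3$.
\end{proposition}

\begin{proof}
By semidefinite duality~\cite{YKL}, the best value of this probability equals $\Tr\Sigma$ for an operator $\Sigma$ with
\[
\Sigma\ge\sum_{x\in A_g}\mu_x\omega_x\qquad\text{for all }g .
\]
Since $x\in A_{h_x}$, we have $\mu_x\omega_x\le\Sigma$ for every $x$. The set $S=\{x:\mu_x\ge1/(3M)\}$ has $\mu(S)\ge2/3$, and $\omega_x\le3M\Sigma$ on $S$. Therefore
\[
\sum_{x\in A_g\cap S}\mu_x\omega_x^{\otimes n}\le(3M\Sigma)^{\otimes(n-1)}\otimes\sum_{x\in A_g}\mu_x\omega_x\le(3M)^{n-1}\Sigma^{\otimes n}.
\]
Take the trace against $G_g$ and sum over $g$. By (\ref{eq:rule}), $4/9\le(3M)^{n-1}(\Tr\Sigma)^n$, which gives the claim.
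\end{proof}

\subsection{Progress from $k$ samples}

Put $\theta=1/(800n^2)$. For $L\ge1$, let $B_L=\{x:\Tr(\omega_x-L\sigma)_+>\theta\}$. We distinguish two cases according to the mass of this set.

\begin{proposition}
\label{prop:light}
Suppose that $\mu(B_L)<0.1$, and let $0\le j\le n$. Some measurement of $\omega_X^{\otimes j}$ outputs $g$ with $\Pr[X\in A_g]\ge0.4L^{j-n}$.
\end{proposition}

\begin{proof}
Prepare $n-j$ copies of $\sigma$ and apply $\{G_g\}$ to $\sigma^{\otimes(n-j)}\otimes\omega_X^{\otimes j}$. Let $s$ be the resulting probability that $X\in A_g$. For $x\notin B_L$, take $\tilde\omega_x$ from Lemma~\ref{lem:smooth}. Then $\omega_x^{\otimes n}$ is within $n\sqrt{8\theta}=0.1$ in trace norm of
\[
\tilde\omega_x^{\otimes(n-j)}\otimes\omega_x^{\otimes j}\le L^{n-j}\sigma^{\otimes(n-j)}\otimes\omega_x^{\otimes j}.
\]
Averaging (\ref{eq:rule}) over $x$ gives $2/3\le\mu(B_L)+0.1+L^{n-j}s$.
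\end{proof}

In the other case we repeat a one-sample test on $k$ samples. The samples are correlated through $\omega$, so the false alarm probabilities need not multiply. We show that if they do not, then one sample is already informative.

\begin{proposition}
\label{prop:heavy}
Let $c_0=(\theta^2/32)^k/20$. Suppose that $\mu(B_L)\ge0.1$ and $c_0L^k\ge4$. Then some measurement of at most $k$ samples has
\[
I(X;Z)\ge\min\Big\{L^{1-k},\ \frac{c_0L^k}{1600M}\Big\}.
\]
\end{proposition}

\begin{proof}
Write $\nu(\omega')$ for the marginal law of the state. Consider the one-sample POVM with outcomes $\omega'$ and effects $\nu(\omega')\D_\sigma(\omega')$. The joint law of $X$ and its outcome is $\mu_x\nu(\omega')W(x,\omega')$, where
\[
W(x,\omega')=\Tr\big(\omega_x\D_\sigma(\omega')\big)=\Tr\big(\omega'\D_\sigma(\omega_x)\big).
\]
The marginals are $\mu$ and $\nu$. We are done if this measurement has information at least $L^{1-k}$. Otherwise (\ref{eq:hell}) gives $\E(\sqrt W-1)^2\le L^{1-k}$ under $\mu\times\nu$.

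Let $T_x$ be the effect of Lemma~\ref{lem:test} for $\omega_x$, and put $q_x=\E_{\omega'\sim\nu}(\Tr T_x\omega')^k$. We have $\Tr T_x\omega'\le\min\{1,W/L\}$. Also $W\le4(\sqrt W-1)^2$ whenever $W\ge4$. Splitting at $W=4$ gives
\[
\sum_x\mu_xq_x\le(4/L)^k+\frac4L\,\E(\sqrt W-1)^2\le8^kL^{-k}.
\]
By Markov's inequality, the set $B'=\{x\in B_L:q_x\le20\cdot8^kL^{-k}\}$ has $\mu(B')\ge1/20$.

Let $\tau_x=\E[\omega^{\otimes k}\mid X=x]$ and $\tau=\sum_x\mu_x\tau_x$. Then $\Tr(T_x^{\otimes k}\tau)=q_x$. For $x\in B'$, Jensen's inequality gives $\Tr(T_x^{\otimes k}\tau_x)\ge(\theta/2)^k$. Lemma~\ref{lem:cs}, applied on the support of $\tau$, now yields
\[
\langle\tau_x,\tau_x\rangle_\tau\ge(\theta/2)^{2k}/q_x\ge c_0L^k\ge4\qquad(x\in B').
\]
Apply (\ref{eq:pgm}) to the ensemble $(\mu_x,\tau_x)$ and keep only the terms $x=y\in B'$. Its PGM has information at least
\[
\frac{c_0L^k}4\sum_{x\in B'}\mu_x^2\ge\frac{c_0L^k}4\cdot\frac{\mu(B')^2}M\ge\frac{c_0L^k}{1600M}.\qedhere
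\]
\end{proof}

\subsection{Putting everything together}

For (a), Proposition~\ref{prop:one} and (\ref{eq:suff}) show that every belief admits progress $M^{1/n-1}/12$.

For (b), take $L=M^{1/(n+k)}$, so that $L^k/M=L^{-n}\le L^{1-k}$. If $\mu(B_L)<0.1$, use Proposition~\ref{prop:light} with $j=0$. Otherwise use Proposition~\ref{prop:heavy}. In both cases the belief admits progress $\Omega_n(M^{-n/(n+k)})$.

For (c), take $L=M^{1/n}$. The condition $2k\le n+1$ gives $L^k/M=L^{k-n}\le L^{1-k}$. The cells are singletons, so $k$ samples have state $\omega_X^{\otimes k}$ and we may use Proposition~\ref{prop:light} with $j=k$. Together with Proposition~\ref{prop:heavy}, this gives progress $\Omega_n(M^{k/n-1})$.

In (b) and (c) we assumed that $c_0L^k\ge4$. If this fails, then $M$ is bounded by a function of $n$, and it suffices to note that (A) always holds with $p=1/M$. Proposition~\ref{prop:progress} completes the proof of all three parts. \qed

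\section{Proof of Theorem~\ref{thm:test}}
\label{sec:test}

\subsection{The one-copy PGM controls every $n$-copy test}

\begin{proposition}
\label{prop:pgm}
Let $(\mu_x,\omega_x)$ be an ensemble of at most $M$ states with mean $\sigma$. For every effect $G$ on $n$ copies, the function $f(\omega)=\Tr(G\omega^{\otimes n})$ satisfies
\[
\sum_x\mu_x|f(\omega_x)-f(\sigma)|\le10n^2\big(M^{1-1/n}I_{\rm PGM}\big)^{1/6}.
\]
\end{proposition}

\begin{proof}
Put $\Lambda=M^{1-1/n}$ and $u=\sqrt{\Lambda I_{\rm PGM}}$. Note that
\begin{equation}
\label{eq:center}
\langle\omega_x-\sigma,\omega_y-\sigma\rangle_\sigma=K(x,y)-1 .
\end{equation}
The claim is trivial if $u>1$. If $u=0$, then (\ref{eq:pgm}) and (\ref{eq:center}) give $\omega_x=\sigma$ for all $x$. So assume that $0<u\le1$. In this proof we set
\[
\theta=\tfrac14u^{2/3},\qquad L=(1+1/n)M^{1/n},\qquad B=\{x:\Tr(\omega_x-L\sigma)_+>\theta\}.
\]

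\emph{Step 1: the set $B$ is small.}
Let $\Pi$ project onto the positive eigenspace of $\omega_x-L\sigma$. Put $q=\Tr\Pi\sigma$ and $\chi=K(x,x)-1$. By Lemma~\ref{lem:cs} and (\ref{eq:center}),
\[
\Tr(\omega_x-L\sigma)_+\le\sqrt{\chi q}-(L-1)q\le\frac\chi{4(L-1)} .
\]
Thus $x\in B$ implies $\chi\ge\chi_0:=4\theta(L-1)$. We have $1+\chi_0\le L$ and $L-1\ge L/(n+1)$, so for $x\in B$,
\[
\big(\sqrt{K(x,x)}-1\big)^2\ge\frac{\chi_0^2}{4(1+\chi_0)}\ge\frac{4\theta^2L}{(n+1)^2}\ge\frac{\theta^2M^{1/n}}{n^2}.
\]
Use the diagonal terms of (\ref{eq:pgm}) and the bound $\mu(B)^2\le M\sum_{x\in B}\mu_x^2$. This gives $\mu(B)\le nu/\theta$.

\emph{Step 2: a hybrid argument.}
Let $s_x$ be the sign of $f(\omega_x)-f(\sigma)$ for $x\notin B$, and let $s_x=0$ on $B$. From the identity
\[
\omega^{\otimes n}-\sigma^{\otimes n}=\sum_{j=0}^{n-1}\omega^{\otimes j}\otimes(\omega-\sigma)\otimes\sigma^{\otimes(n-1-j)}
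\]
we obtain
\[
\sum_x\mu_x|f(\omega_x)-f(\sigma)|\le\mu(B)+\sum_{j=0}^{n-1}\Big\|\sum_x\mu_xs_x\,\omega_x^{\otimes j}\otimes(\omega_x-\sigma)\Big\|_1 .
\]
We smooth only the first $j$ factors. The last factor must remain exact, since the smoothing error can be much larger than $I_{\rm PGM}$. Fix $j$. For $x\notin B$ let $r_x=\tilde\omega_x^{\otimes j}$, with $\tilde\omega_x$ from Lemma~\ref{lem:smooth}, and let $r_x=0$ on $B$. Put
\[
Y_j=\sum_x\mu_xs_x\,r_x\otimes(\omega_x-\sigma).
\]
The $j$th norm above is at most $\|Y_j\|_1+2j\sqrt{8\theta}$. Hence
\begin{equation}
\label{eq:hybrid}
\sum_x\mu_x|f(\omega_x)-f(\sigma)|\le\frac{nu}\theta+3n^2\sqrt\theta+\sum_{j=0}^{n-1}\|Y_j\|_1 .
\end{equation}

\emph{Step 3: bounding $Y_j$.}
Let $\bar r=\sum_x\mu_xr_x$ and $\tau=\frac12(\sigma^{\otimes j}+\bar r)$, so that $\Tr\tau\le1$. Put $w(x,y)=\langle r_x,r_y\rangle_\tau\ge0$. Below, $\E$ is over independent $x,y\sim\mu$.

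Since $r_x\le2L^j\tau$ and $\Tr r_y\le1$, we have $w\le2L^{n-1}\le6\Lambda$. Since $\bar r\le2\tau$, we have $\E w\le2$. Consequently $\E w^2\le12\Lambda$. By Lemma~\ref{lem:cs}, (\ref{eq:center}) and (\ref{eq:pgm}),
\begin{align*}
\|Y_j\|_1^2&\le\langle Y_j,Y_j\rangle_{\tau\otimes\sigma}=\E\big[s_xs_y\,w\,(K-1)\big]\\
&\le2\,\E\big[w\,|\sqrt K-1|\big]+\E\big[w\,(\sqrt K-1)^2\big]\\
&\le2\sqrt{12\Lambda I_{\rm PGM}}+6\Lambda I_{\rm PGM}\le13u .
\end{align*}
The right side of (\ref{eq:hybrid}) is therefore at most $4nu^{1/3}+\frac32n^2u^{1/3}+4nu^{1/2}\le10n^2u^{1/3}$.
\end{proof}

\subsection{Putting everything together}

Let $T=\lceil(100n^2/\epsilon)^6M^{1-1/n}\log M\rceil$, and fix a prior belief. In each round, the rule measures a fresh copy with the PGM of the ensemble $(\mu_x,\omega_x)$ of its current posterior. Let $\omega_x^{(t)}$, $\sigma_t$ and $I_t$ be the conditional means, the mean and the PGM information after $t$ rounds. The chain rule gives $\sum_{t<T}\E I_t\le H(X)\le\log M$.

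The rule stops at a uniformly random $t\in\{0,\dots,T-1\}$ and outputs $f(\sigma_t)$. By Proposition~\ref{prop:pgm} and Jensen's inequality,
\[
\E\big|f(\omega_X^{(t)})-f(\sigma_t)\big|\le10n^2\big(M^{1-1/n}\log M/T\big)^{1/6}\le\epsilon/10 .
\]
Both $\omega$ and $\omega_X^{(t)}$ lie in $C_X$, so $|f(\omega)-f(\omega_X^{(t)})|\le\epsilon$. Hence the error is at most $2\epsilon$ with probability at least $0.9$. The function $f$ is Lipschitz, and Lemma~\ref{lem:minimax} with $\zeta=\epsilon$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{sec:lower}

The hypotheses project onto random subspaces of relative dimension $1/L$, where $L^n$ is about $M$. We use a direct sum of many blocks, so that different samples rarely fall in the same block.

\subsection{Preliminaries}

We use two published results.

\emph{Quantum union bound}~\cite{Gao}. Suppose that projective measurements $\{\Pi_i,\Id-\Pi_i\}$ are applied in sequence to a state $\rho$. The probability that some outcome differs from $\Pi_i$ is at most $4\sum_i\Tr\rho(\Id-\Pi_i)$.

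\emph{Strong asymptotic freeness}~\cite{CM,Male}. Let $P_1,\dots,P_M$ be independent Haar-random projectors of rank $d/L$ on $\mathbb C^d$. Let $p_1,\dots,p_M$ be free projections of trace $1/L$ in their reduced free product. Almost surely as $d\to\infty$, the normalized trace and the operator norm of each fixed polynomial in $(P_x)$ converge to those of the same polynomial in $(p_x)$. The convergence of norms also holds for polynomials with matrix coefficients of fixed size.

\begin{lemma}
\label{lem:free}
Let $L\ge2$ be rational, and fix finitely many tuples $(Q_1,\dots,Q_M)$ of projectors on finite-dimensional spaces. There are $d$ and projectors $P_1,\dots,P_M$ of rank $d/L$ on $\mathbb C^d$ such that
\begin{equation}
\label{eq:overlap}
\frac{\Tr P_xP_y}{\Tr P_x}\le\frac{1+1/(10n)}L\qquad(x\ne y),
\end{equation}
and, for each of the tuples and every joint state $\tau$,
\begin{equation}
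\label{eq:free}
\sum_x\Big(\sqrt{\Tr\tau(Q_x\otimes P_x)}-\sqrt{\Tr\tau(Q_x\otimes\Id)/L}\Big)^2\le5 .
\end{equation}
\end{lemma}

\begin{proof}
We first treat the free limit by the usual first-letter decomposition. Put $e_x=p_x-1/L$. The reduced free product acts faithfully on a Hilbert space $\mathcal K$ with an orthogonal basis of words $e_{x_1}\cdots e_{x_r}\Omega$, where $r\ge0$ and adjacent letters differ. Let $\mathcal K_x$ be the closed span of the words that begin with $x$. These subspaces are mutually orthogonal, and $e_x$ maps $\mathcal K_x^\perp$ into $\mathcal K_x$.

Let $\xi$ be a unit vector in the tensor product of the coefficient space with $\mathcal K$. Let $\xi_x$ be its component along $\mathcal K_x$, and put $\xi'=\xi-\xi_x$. Then $\langle\xi',(Q_x\otimes e_x)\xi'\rangle=0$, which means that $\|(Q_x\otimes p_x)\xi'\|=L^{-1/2}\|(Q_x\otimes\Id)\xi'\|$. By the triangle inequality,
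\begin{equation}
\label{eq:limit}
\sum_x\Big(\|(Q_x\otimes p_x)\xi\|-L^{-1/2}\|(Q_x\otimes\Id)\xi\|\Big)^2\le4\sum_x\|\xi_x\|^2\le4 .
\end{equation}

To pass to finite dimension, we linearize using
\[
(\sqrt a-\sqrt b)^2=\sup_{s>0}\big[(1-s)a+(1-1/s)b\big].
\]
By compactness, there is a finite set $\mathcal S$ of values of $s$ that attains this supremum to within $1/(2M)$ for all $a,b\in[0,1]$. By (\ref{eq:limit}), for every $(s_x)\in\mathcal S^M$,
\[
\sum_xQ_x\otimes\big[(1-s_x)p_x+(1-1/s_x)/L\big]\le4 .
\]
Only finitely many polynomials are involved. Apply strong asymptotic freeness to each of them, shifted by a constant that makes it positive. For large $d$, the same inequalities hold with $P_x$ in place of $p_x$ and $4.5$ in place of $4$. Taking the trace against $\tau$ and optimizing each $s_x$ gives (\ref{eq:free}). Finally, $\Tr(P_xP_y)/d\to L^{-2}$ gives (\ref{eq:overlap}).
\end{proof}

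\paragraph{The construction}
Choose a rational $L$ with $100M\le L^n\le200M$. Since $n\le\log_2M$, we have $L\ge2$. Let $J=100M^2$. For $j=1,\dots,J$ in turn, choose projectors $P_{x,j}$ on $\mathbb C^{d_j}$ by Lemma~\ref{lem:free}, using the tuples $Q_x=\bigotimes_{i\in S}P_{x,i}$ for all $S\subseteq[j-1]$. With $\kappa=1/(100n)$, set
\[
P_x=\bigoplus_jP_{x,j},\qquad\rho_{x,j}=\frac{(1-\kappa)LP_{x,j}+\kappa\Id}{d_j},\qquad\rho_x=\frac1J\bigoplus_j\rho_{x,j}.
\]
The hypothesis $h_x$ has $h_x^{(1)}=P_x$. The labeled state $\omega_x$ is $\rho_x$ with label $1$.

\subsection{Identification from $n$ copies}

Write $\rho_x=(1-\kappa)\pi_x+\kappa\pi_0$, where $\pi_x=J^{-1}\bigoplus_jLP_{x,j}/d_j$ and $\pi_0$ does not depend on $x$. Then $\Tr P_x\pi_x=1$. For $y\ne x$, (\ref{eq:overlap}) gives $\Tr P_y\pi_x\le(1+1/(10n))/L\le0.55$. So the excess risk of $h_y$ on $\omega_x$ is at least $0.99\cdot0.45>0.4$.

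Measure $P_1^{\otimes n},P_2^{\otimes n},\dots$ in sequence, and return the first index that accepts. On $\pi_x^{\otimes n}$, the quantum union bound shows that this fails with probability at most $4Me^{0.1}L^{-n}<0.05$. Since $\rho_x^{\otimes n}\ge0.99\,\pi_x^{\otimes n}$, part (i) follows.

\subsection{Lower bound for separable rules}

Consider a $k$-separable rule with $m$ samples, where $1\le m\le cM^{1-k/n}/(k\log2n)$. Below, $\E_x$ is the uniform average over $[M]$. Put
\[
\eta=64L^k/M\le12800\,M^{k/n-1}.
\]
For small $c$ we have $\eta<1$ and $m\le M$.

The state $\rho_x^{\otimes m}$ is a mixture over the block indices of the samples, with weights that do not depend on $x$. Two indices coincide with probability at most $m^2/(2J)\le1/200$. Condition on a sequence of distinct indices. Compress the POVM to those blocks, and refine it so that each effect is a nonzero product $\bigotimes_tE_t$ over the groups.

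\emph{One group.}
Let $S$ be a set of at most $k$ blocks, and let $\tau$ be a state on their tensor product. For $S'\subseteq S$ put $a_x^{S'}=L^{|S'|}\Tr\big(\tau\bigotimes_{j\in S'}P_{x,j}\big)$, so that $a_x^\emptyset=1$. By (\ref{eq:free}), removing the largest element of $S'$ changes the vector $\big(\sqrt{a_x^{S'}}\big)_x$ by at most $\sqrt5L^{|S'|/2}$ in $\ell_2$. Summing the geometric series, and using $L\ge2$, gives
\[
\E_x\Big(\sqrt{a_x^{S'}}-1\Big)^2\le\eta .
\]
Now let $a_x=\Tr\big(\tau\bigotimes_{j\in S}d_j\rho_{x,j}\big)$. This is a convex combination of the $a_x^{S'}$, with weights that do not depend on $x$ and with weight at least $\kappa^k$ on $\emptyset$. The function $(\sqrt a-1)^2$ is convex, so $\E_x(\sqrt{a_x}-1)^2\le\eta$. In particular, $|\sqrt{\E_ya_y}-1|\le\sqrt\eta$. Hence $v_x=\sqrt{a_x/\E_ya_y}$ satisfies
\[
\E_xv_x^2=1,\qquad\E_x(v_x-1)^2\le4\eta,\qquad v_x\ge v_0:=\kappa^{k/2}/2 .
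\]
The first two relations give $\E_x(v_x-1)=-\frac12\E_x(v_x-1)^2\ge-2\eta$.

Put $\ell=\log(1/v_0)$, so that $\log2\le\ell=O(k\log2n)$. For $v\ge v_0$ we have
\[
\log v\ge(v-1)-4\ell(v-1)^2 .
\]
Indeed, for $v\ge1/2$ this follows from $\log v\ge(v-1)-(v-1)^2$, and for $v<1/2$ the right side is at most $-\ell$. Therefore
\begin{equation}
\label{eq:log}
\E_x\log v_x\ge-20\eta\ell .
\end{equation}

\emph{All groups.}
Let $\mathsf P_x$ be the outcome law on input $x$. Let $\mathsf P_*$ be the outcome law when the state of each group is replaced by its average over $x$. For an outcome $z$ with effect $\bigotimes_tE_t$,
\[
\sqrt{\mathsf P_x(z)/\mathsf P_*(z)}=\prod_tv_{x,t},
\]
where $v_{x,t}$ is the quantity above for $\tau=E_t/\Tr E_t$. There are at most $m$ groups. By Jensen's inequality and (\ref{eq:log}), $\E_x\prod_tv_{x,t}\ge e^{-20m\eta\ell}$ for every $z$. It follows that
\[
\E_x\sum_z\sqrt{\mathsf P_x(z)\mathsf P_*(z)}\ge1-20m\eta\ell,\qquad\text{and so}\qquad\E_x\,d_{TV}(\mathsf P_x,\mathsf P_*)\le\sqrt{40m\eta\ell}.
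\]

Now average over the block indices. For small $c$, the output law on input $x$ is within total variation distance $1/20$, on average over $x$, of a law that does not depend on $x$. Under that law, one of the two parities has probability at most $1/2$. At least a third of all $x$ have this parity. Success probability $2/3$ on each of them would force the average distance to be at least $\frac13\cdot\frac16>\frac1{20}$. This proves (ii).

\subsection{Upper bound over all distributions}

Let $\omega$ be any labeled state, with unlabeled marginal $\rho=p_0\rho_0+p_1\rho_1$. Put $q_x=\Tr\rho P_x$. Applying (\ref{eq:free}) with $Q_x=1$ in each block, and using convexity, gives $\sum_x(\sqrt{q_x}-L^{-1/2})^2\le5$. Hence
\begin{equation}
\label{eq:few}
\sum_{x:\,q_x\ge4/L}q_x\le20 .
\end{equation}
Also $R_\omega(h_x)=p_1+\Tr P_x(p_0\rho_0-p_1\rho_1)$, so $|R_\omega(h_x)-p_1|\le q_x$.

Let $\alpha=\epsilon/4$, so that $L\ge(36/\alpha)^2$. Put $s=100n$, $t=\lceil2s/\alpha\rceil$ and $b=\alpha/3600$. Let $\Pi_x$ be the projector on $t$ samples for the event that at least $s$ of them pass $P_x$. Then
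\[
\Tr(\Pi_x\rho^{\otimes t})\le\binom tsq_x^s\le(9q_x/\alpha)^s .
\]
If $q_x\ge\alpha$, the Chernoff bound gives $\Tr(\Pi_x\rho^{\otimes t})\ge1-e^{-s/4}$.

A \emph{trial} selects each index independently with probability $b$. It measures the selected projectors $\Pi_x$ in sequence on $t$ fresh samples and returns the first index that accepts, if any.

Suppose that $q_{x^*}\ge\alpha$, and condition on $x^*$ being selected. By (\ref{eq:few}), at most $360/\alpha$ indices have $q_x>\alpha/18$. With probability at least $0.9$, no other such index is selected. For the remaining indices, we split at $q_x=4/L$ and use (\ref{eq:few}) and $36/(\alpha L)\le L^{-1/2}$. The expected sum of the acceptance probabilities of those selected is at most
\[
b\Big(2^{1-s}\cdot\frac{180}\alpha+ML^{-s/2}\Big)<10^{-3}.
\]
By the quantum union bound, a trial therefore returns $x^*$ with probability at least $b/2$.

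The learner runs $\lceil6/b\rceil$ trials and lists the returned indices, together with one uniformly random index. Let $h_{x^*}$ be optimal. If $q_{x^*}\ge\alpha$, then $x^*$ is listed with probability at least $1-e^{-3}>0.95$. Suppose instead that $q_{x^*}<\alpha$. By (\ref{eq:few}), the random index also has $q_x<\alpha$ with probability at least $1-20/(\alpha M)>0.99$. Its excess risk is then at most $2\alpha=\epsilon/2$.

Finally, the learner estimates all listed risks to within $\epsilon/4$, with overall confidence $0.95$, and outputs the best. The output is $\epsilon$-good with probability at least $0.9$. The trials use $O(n\epsilon^{-2})$ samples and the estimates use $O(\epsilon^{-3}\log(2/\epsilon))$. This proves (iii). \qed

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:minimax}}

Let $\lambda>0$ be a Lipschitz constant in trace norm. Choose a finite net $\mathcal N\subseteq\bigcup_xC_x$ of radius $\min\{\zeta/\lambda,0.1/m\}$, and assign each net point to a cell that contains it. For a $k$-copy rule with $m$ samples, record at each net point the probability that its error is at most $\epsilon'$. The resulting vectors form a convex subset of $[0,1]^{\mathcal N}$, because rules may randomize.

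Suppose that no such vector has all coordinates greater than $0.8$. A separating hyperplane then gives a belief under which every rule succeeds with probability at most $0.8$, a contradiction. So some rule succeeds with probability greater than $0.8$ at every net point. Passing from a net point to a state within the net radius changes output probabilities by at most $0.1$ and errors by at most $\zeta$. \qed

\subsection{Proof of Lemma~\ref{lem:cs}}

Work in an eigenbasis of $\tau$. Let $a_{ij}\ge l_{ij}\ge g_{ij}$ be the arithmetic, logarithmic and geometric means of its $i$th and $j$th eigenvalues. Then
\[
\Tr(\tau T^2)=\sum_{i,j}a_{ij}|T_{ij}|^2,\qquad\Tr\big(A\,\D_\tau(A)\big)=\sum_{i,j}\frac{|A_{ij}|^2}{l_{ij}},\qquad\langle A,A\rangle_\tau=\sum_{i,j}\frac{|A_{ij}|^2}{g_{ij}}.
\]
The first claim is now the Cauchy--Schwarz inequality. For the second, take $T$ to be the sign of $A$. \qed

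\subsection{Proof of Lemma~\ref{lem:smooth}}

We recall the argument of~\cite{DR}. Let $A=L\sigma$, $\Delta=(\omega-A)_+$ and $V=A^{1/2}(A+\Delta)^{-1/2}$. Then $V$ is a contraction and $\omega\le A+\Delta$. So $\tilde\omega=V\omega V^\dagger$ satisfies $\tilde\omega\le A$ and $\Tr\tilde\omega\le1$. The operator $N=\Id-(V+V^\dagger)/2$ is positive, and hence
\[
\Tr N\omega\le\Tr N(A+\Delta)=\Tr(A+\Delta)-\Tr\big(A^{1/2}(A+\Delta)^{1/2}\big)\le\beta .
\]
The last step uses operator monotonicity of the square root. Therefore $\|(\Id-V)\omega^{1/2}\|_2^2\le2\Tr N\omega\le2\beta$, and $\|\omega-\tilde\omega\|_1\le2\|(\Id-V)\omega^{1/2}\|_2\le\sqrt{8\beta}$. \qed

\subsection{Proof of Lemma~\ref{lem:test}}

Let $\tau=L\sigma+\omega$ and $T=\D_\tau(\omega)$. Since $0\le\omega\le\tau$, the operator $T$ is an effect. The map $s\mapsto\log(L\sigma+s\omega)$ is concave in the operator order, so its derivative at $1$ is at most its derivative at $0$. That is, $T\le\D_{L\sigma}(\omega)=L^{-1}\D_\sigma(\omega)$.

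Let $\Pi$ project onto the positive eigenspace of $\omega-L\sigma$, and put $a=\Tr\Pi\omega$. Then $a\ge\beta$ and $\Tr\Pi\tau\le2a$. Lemma~\ref{lem:cs} gives $a^2\le2a\Tr T\omega$, so $\Tr T\omega\ge\beta/2$. \qed

\end{document}
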